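# Standard and Robust Gaussian Process Bandit Optimization: Matching Bounds for Every Perturbation Radius

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy black-box optimization of a function with bounded norm in a reproducing kernel Hilbert space (RKHS), when an adversary may move the returned point by a distance $\xi$. The case $\xi=0$ is the standard problem. Cai and Scarlett proved lower bounds of the same order for $\xi=0$ and for each fixed $\xi>0$, leaving the dependence on $\xi$ unspecified. We determine the minimax number of samples jointly in the accuracy, the error probability, and every radius $\xi\in[0,\frac12]$. Our bounds match up to constants for the squared exponential kernel, and up to logarithmic factors for every Matérn kernel in every dimension. The answer is not monotone in $\xi$: for Matérn kernels, intermediate radii are polynomially easier than either extreme.

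## 1 Introduction

Gaussian process (GP) bandits model the optimization of a smooth function from few noisy evaluations. In the non-Bayesian version, the function lies in an RKHS ball, and the regret is now understood up to logarithmic factors for the common kernels (Scarlett et al., 2017; Ma & Scarlett, 2026).

Often the chosen input cannot be implemented exactly, so it must remain good after a perturbation of size $\xi$ (Bogunovic et al., 2018). The known upper bounds for this problem do not depend on $\xi$, and the known lower bounds treat $\xi$ as a constant. Together they suggest that the radius has no effect on the difficulty. We show that it has a large effect, and we identify it. Our contributions are as follows:

- We prove a lower bound with explicit dependence on $\xi$. It contains both simple regret lower bounds of Cai & Scarlett (2021, Theorems 1 and 4), and is strictly larger than theirs for the squared exponential (SE) kernel. It is the sum of a *search* term and a *verification* term, and only the latter grows with the required confidence.
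- We give an algorithm that attains this bound for every $\xi$, up to constants for the SE kernel and up to logarithmic factors for all Matérn kernels. For Matérn kernels and intermediate radii, it improves the known upper bounds by a power of the accuracy.
- We remove the logarithmic factors for Matérn kernels in the regimes described after Theorem 2.

## 2 Problem Setup

### 2.1 Standard Setting

Let $D=[0,1]^d$, and let $\mathcal F_k(B)$ be the RKHS ball of radius $B$ for a kernel $k$ on $D$. A possibly randomized algorithm queries $x_1,\dots,x_T\in D$ adaptively, observes each $f(x_t)$ in independent $N(0,\sigma^2)$ noise, and returns a point $x^{(T)}$.

We consider the SE kernel $\exp(-\|x-x'\|^2/2l^2)$ and the Matérn-$\nu$ kernel with length-scale $l$. The RKHS of the latter consists of the restrictions of the Sobolev space $H^s(\mathbb R^d)$, $s=\nu+d/2$, with equivalent norms (Bull, 2011). For a target accuracy $\epsilon$, define
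$$
n=\frac{\log(B/\epsilon)}{\log\log(B/\epsilon)}\quad\text{(SE)},\qquad n=(B/\epsilon)^{1/\nu}\quad\text{(Matérn)}.
$$
We write $L_0=\log\frac1\delta$, where $\delta$ is the error probability.

**Existing bounds.** Cai & Scarlett (2021) added the factor $L_0$ to the lower bounds of Scarlett et al. (2017); see Table 1. For the SE kernel, Iwazaki (2026) replaced $(\log\frac B\epsilon)^{d/2}$ by $n^d$ when the domain is a sphere. Ma & Scarlett (2026) obtained the corresponding improvement on $D$ for cumulative regret, in expectation and with constant probability. They also determined the Matérn cumulative regret up to constants for $\nu<2$.

### 2.2 Robust Setting – Corrupted Final Point

Let $\mathbb B(x,r)$ be the closed Euclidean ball, and set
$$
U(x)=\mathbb B(x,\xi)\cap D,\qquad f^-(x)=\inf_{U(x)}f,\qquad r_\xi(x)=\sup_D f^--f^-(x).
$$
Let $T^*$ be the least $T$ for which some algorithm achieves $r_\xi(x^{(T)})\le\epsilon$ with probability at least $1-\delta$ for every $f\in\mathcal F_k(B)$. The algorithm knows all parameters, and its computation is unrestricted.

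**Existing bounds.** Bogunovic et al. (2018) proved a lower bound for small $\delta$. Cai & Scarlett (2021) extended it to constant $\delta$ and added the factor $L_0$. Ma et al. (2026) attain robust simple regret $\sqrt{\gamma_T/T}$ up to logarithmic factors, where $\gamma_T$ is the maximum information gain. With the rates for $\gamma_T$ in Janz et al. (2026), this gives the first column of Table 1.

| | Existing upper bound (constant $\delta,B,\sigma$) | Existing lower bound ($\xi=0$ or fixed) | This paper (all $\xi$) |
|---|---|---|---|
| SE | $n^d\,\mathrm{polylog}\frac1\epsilon$ | $(\log\frac B\epsilon)^{d/2}L_0$ | $S+VL_0$, up to constants |
| Matérn | $n^d\,\mathrm{polylog}\frac1\epsilon$ | $n^dL_0$ | $S+VL_0$, up to $\mathrm{polylog}\,n$ |

*Table 1. Bounds on $\epsilon^2T^*/\sigma^2$. The quantities $S$ and $V$ are defined in Section 3.*

Throughout, constants $c,C$ and those implied by $O,\Omega,\lesssim,\asymp$ depend only on $(d,l,\nu)$. We assume that $\epsilon/B$ is below such a constant. The symbols $O^*$ and $\lesssim^*$ also hide a constant power of $\log n$.

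## 3 Main Results

Put $m=(d-1)/2$. In the formulas of this section, $\xi$ is replaced by $1/n$ whenever $\xi<1/n$. For the SE kernel, define
$$
S=n^d,\qquad V=n^d\xi^{d/2}+n^{d-1}/\xi .
$$
For the Matérn kernel, define
$$
S=n^d\xi^{d^2/(2\nu)},\qquad V=(n\xi)^d+\xi^{-d}+V_{\rm ridge}+V_{\rm face}+V_{\rm fence},
$$
where
$$
V_{\rm ridge}=\max_{\xi\le u\le1}\frac{\min\{n^2,n^\nu u^{s-2}\}^m}{u},\quad
V_{\rm face}=\min\Big\{n^2,\frac{n^\nu}\xi\Big\}^m,\quad
V_{\rm fence}=\big(\xi^{-d}(n\xi)^m\big)^{\frac{2\nu}{2\nu+m}}.
$$
For both kernels, $S$ and $V$ are $O(n^d)$.

**Theorem 1** *(Lower Bound – Every Radius).* For both kernels, all $\xi\in[0,\frac12]$ and all $\delta\in(0,\frac13]$,
$$
T^*=\Omega\Big(\frac{\sigma^2}{\epsilon^2}\Big(S+V\log\frac1\delta\Big)\Big).
$$

**Theorem 2** *(Upper Bound – Every Radius).* Let $\xi\in[0,\frac12]$, $\delta\in(0,\frac13]$ and $\epsilon\le\sigma$.

1. For the SE kernel, $T^*=O\big(\frac{\sigma^2}{\epsilon^2}(S+VL_0)\big)$.
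2. For every Matérn kernel, $T^*=O^*\big(\frac{\sigma^2}{\epsilon^2}(S+VL_0)\big)$.
3. For a Matérn kernel with $2\nu\ne d$,
$$T^*=O\Big(\frac{\sigma^2}{\epsilon^2}\Big(S+\big((n\xi)^d+n^{d-1}/\xi\big)L_0\Big)\Big).$$
For $2\nu=d$, this holds with $S$ multiplied by a constant power of $\log\frac1\xi$.

For $2\nu\neq d$, part 3 matches Theorem 1 up to constants if $d=1$, if $\xi=O(1/n)$, or if $\xi\ge n^{-1/(d+1)}$. In the last case, which includes every fixed positive radius as $\epsilon\to0$,
$$
T^*\asymp\frac{\sigma^2}{\epsilon^2}\Big(\frac B\epsilon\Big)^{d/\nu}\Big(\xi^{d^2/(2\nu)}+\xi^d\log\frac1\delta\Big).
$$

**Example.** Take $\nu=5/2$, $d=2$ and $\xi=n^{-\alpha}$. Then $S=n^{2-4\alpha/5}$, and
$$
V\asymp\begin{cases}n^{2-2\alpha},&0\le\alpha\le1/3,\\ n^{(5+\alpha)/4},&1/3\le\alpha\le5/7,\\ n^{2\alpha},&5/7\le\alpha\le1.\end{cases}
$$
At both endpoints $S+VL_0\asymp n^2L_0$, whereas at $\alpha=1/2$ it has order $n^{8/5}+n^{11/8}L_0$.

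## 4 Mathematical Analysis and Proofs

### 4.1 Preliminaries

Let $\varphi(\theta)=\sin^2(\pi\theta/2)$ for the SE kernel and $\varphi(\theta)=\theta$ for the Matérn kernel, applied coordinatewise. Let $\mu$ be the image under $\varphi$ of Lebesgue measure on $[0,1]^d$.

For the Matérn kernel, call a smooth function $g$ *admissible* if $\|g\|_k\le B$. For the SE kernel, call it admissible if $g\circ\varphi$ and its second derivatives are bounded on $\mathbb R^d$ by $c_0\epsilon n^2$, for a small constant $c_0$. The following is proved in Appendix A.

**Lemma 1** *(Smoothing).* There is a linear map $\mathcal J$ with these properties:

1. If $g$ is admissible, then $\mathcal Jg\in\mathcal F_k(B)$ and $\|\mathcal Jg-g\|_\infty\le\epsilon/2$.
2. If the functions $\phi_i$ have disjoint supports and $|\phi_i|\le a$, then $\sum_i(\mathcal J\phi_i)^2\le a^2$ on $D$.

Fix a smooth $\psi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[\frac54,\infty)$. The *bump* of radius $r$ at $z$ is $\psi_{z,r}(x)=\psi(\|x-z\|/r)$.

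Suppose that $g$ has support of volume $\mathcal V$ and derivatives of each order $i\le\lceil s\rceil$ bounded by $O(Ar^{-i})$, where $r\le1$. Interpolating between $L^2$ and $H^{\lceil s\rceil}$ gives
$$
\|g\|_{H^s}\lesssim A\sqrt{\mathcal V}\,r^{-s}.\tag{1}
$$
For a large constant $\Lambda$, put $w_N=\Lambda N^{1/(2\nu)}/n$ (Matérn) or $w_N=\Lambda/n$ (SE). Consider a sum of $O(N)$ disjoint bumps of height $O(\epsilon)$ and common radius at least $w_N$. By (1), or by the chain rule, it uses an arbitrarily small fraction of the admissibility bound when $\Lambda$ is large. We use this fact for all bumps below.

### 4.2 Lower Bound – Verification Term

Fix an algorithm with budget $T$ that meets the requirement defining $T^*$, and let $\Delta=3\epsilon$. Call $x$ *good* for $g$ if its robust regret under $g$ is less than $\Delta$. By Lemma 1, if $g$ is admissible and the algorithm is run on $\mathcal Jg$, then its output is good for $g$ with probability at least $1-\delta$.

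**Lemma 2** *(Many Alternatives).* Let $\phi_1,\dots,\phi_M$ have disjoint supports and $|\phi_i|\le2\Delta$. Suppose that $g$ and all $g+\phi_i$ are admissible, and that no point is good for both $g$ and $g+\phi_i$. Then $T\gtrsim M\sigma^2L_0/\epsilon^2$.

*Proof.* The chain rule and data processing for KL divergence give, for each $i$,
$$
\frac1{2\sigma^2}\,\mathbb E_{\mathcal Jg}\sum_{t}(\mathcal J\phi_i)(x_t)^2\ \ge\ (1-2\delta)\log\frac{1-\delta}\delta\ \gtrsim\ L_0 .
$$
Sum over $i$ and apply the second part of Lemma 1. ∎

**Lemma 3** *(Gates).* Suppose that $W^-\le0$ on $D$. Let $\chi_0,\dots,\chi_M$ take values in $[0,1]$ and have disjoint supports. Suppose that for each $i$ there is $z_i\in D$ with
$$
W\ge2\Delta(1-\chi_i)\quad\text{on }U(z_i).\tag{2}
$$
If $g=W+\Delta\chi_0$ and all $g+2\Delta\chi_i$, $i\ge1$, are admissible, then $T\gtrsim M\sigma^2L_0/\epsilon^2$.

*Proof.* For each $x$, fix $\pi(x)\in U(x)$ with $W(\pi(x))\le0$. By (2), the robust optimum of $g$ is at least $\Delta$, so a good point has $\chi_0(\pi(x))>0$. The robust optimum of $g+2\Delta\chi_i$ is at least $2\Delta$, so a good point has $\chi_i(\pi(x))>0$. These conditions are incompatible, and Lemma 2 applies. ∎

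We now give one construction for each term of $V$. Let $\xi_0$ be a small constant depending on $d$.

**Plateaus.** For $\xi\le\xi_0$, apply Lemma 3 with $W=0$ and disjoint bumps of radius $\max\{\xi,w_1\}$. This gives $M\asymp\min\{n,1/\xi\}^d$, which proves Theorem 1 if $\xi=O(1/n)$. From now on, assume $\xi\ge Cw_1$ for a large $C$.

**Pits in the optimal ball.** Let $g=\Delta\psi_{0,\xi}$, so that $g^-(0)=\Delta$. If $\|x\|\ge\xi/4$, then $U(x)$ contains a point of norm at least $5\xi/4$. Hence all good points satisfy $\|x\|<\xi/4$.

Let $Q=[0,\xi/(2\sqrt d)]^d$. Choose disjoint bumps $\psi_{\theta_i,w_1}$ supported in the interior of $\varphi^{-1}(Q)\subset[0,1]^d$, and set $\phi_i=-2\Delta\,\psi_{\theta_i,w_1}\circ\varphi^{-1}$. Under $g+\phi_i$, every $x$ with $\|x\|<\xi/4$ has robust value $-\Delta$, whereas $(1,\dots,1)$ has robust value at least $0$. Lemma 2 therefore applies with $M\asymp n^d\mu(Q)$. This has order $n^d\xi^{d/2}$ for SE and $(n\xi)^d$ for Matérn.

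This proves Theorem 1 if $\xi>\xi_0$, so assume $\xi\le\xi_0$. The plateau bound now covers any term that is $O(\xi^{-d})$.

**Ridges.** For SE, let $u=\xi$ and $r=\Lambda/n$. For Matérn, let $u\in[\xi,\xi_0]$ and $r=\Lambda\min\{n^2,n^\nu u^{s-2}\}^{-1/2}$. Restricting to $u\le\xi_0$ changes $V_{\rm ridge}$ only by a constant factor. We seek $M\asymp u^{-1}r^{1-d}$. This is $O(\xi^{-d})$ if $r>\xi/2$, so assume $r\le\xi/2$.

Let $a$ range over a progression of step $6u$ in $[3u,1-3u]$, and set
$$
W(x)=\frac{4\Delta}{r^2}\sum_a\big(\xi^2-(x_1-a)^2\big)\,\psi(|x_1-a|/u).
$$
Every $U(x)$ contains a point outside the open slabs $|x_1-a|<\xi$, so $W^-\le0$. For $z=(a,z')$, with $z'$ on a grid of step $3r$ in $[0,1]^{d-1}$, use the gate $\chi_z=\psi_{z+\xi e_1,r}+\psi_{z-\xi e_1,r}$.

If $y\in U(z)$ and $t=y_1-z_1$, then
$$
\|y-(z\pm\xi e_1)\|^2\le2\xi(\xi\mp t).\tag{3}
$$
Thus either $\chi_z(y)=1$, or $\xi^2-t^2\ge\xi(\xi-|t|)\ge r^2/2$. Since also $W(y)\ge0$, condition (2) holds.

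For SE, $W$ and its first two derivatives are $O(\epsilon n^2/\Lambda^2)$. For Matérn, multiply by a fixed cutoff equal to one on $D$ and use (1) to get $\|W\|_k\lesssim\epsilon r^{-2}u^{2-s}\le B/\Lambda^2$. Lemma 3 gives the terms $n^{d-1}/\xi$ (SE) and $V_{\rm ridge}$ (Matérn).

The next two constructions are needed only for Matérn kernels with $d\ge2$.

**A face of the domain.** Let $r=\Lambda\min\{n^2,n^\nu/\xi\}^{-1/2}$. As before, we may assume $r\le\xi/2$. Take $W(x)=4\Delta\xi r^{-2}(\xi-x_1)$, which satisfies $W^-\le0$ and $\|W\|_k\lesssim B/\Lambda^2$. For $z=(0,z')$ with $z'$ on a grid of step $3r$, use $\chi_z=\psi_{z+\xi e_1,r}$. Inequality (3) gives (2), and $M\asymp r^{1-d}\asymp V_{\rm face}$.

**Fences.** Let $N=V_{\rm fence}$ and $r=w_N$. The definitions give $\xi^{-d}(\xi/r)^m=\Lambda^{-m}N$, so we may assume $r\le c\xi$ for a small $c$.

Choose a progression of step $2\xi$ in $[0,1]$ that comes within $\xi$ of every point of $[0,1]$. Let $Y$ consist of the points of $D$ whose first coordinate is in this progression and whose other coordinates are multiples of $\sqrt{\xi r/d}$. Then $|Y|=O(N)$, and the bumps $\psi_{y,r}$, $y\in Y$, are disjoint. Set
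$$W=2\Delta\Big(1-\sum_{y\in Y}\psi_{y,r}\Big).$$
Every point of $D$ is within $\sqrt{\xi^2+\xi r}\le\xi+r$ of $Y$, so $W^-\le0$.

For $z$ midway between two consecutive hyperplanes of $Y$, let $\chi_z$ be the sum of those bumps whose supports meet $U(z)$. Then (2) holds with equality. These bumps are centered on the two hyperplanes, within lateral distance $2\sqrt{\xi r}$ of $z$. Using every second slab and a lateral grid of step $5\sqrt{\xi r}$ gives $M\asymp\xi^{-1}(\xi r)^{-m}\asymp V_{\rm fence}$ disjoint gates.

### 4.3 Lower Bound – Search Term

Choose $K\asymp\xi^{-d}$ disjoint balls $\mathbb B(z_i,2\xi)\subset D$, with $K\ge10$. Since $S\asymp w_K^{-d}$, we may assume $\xi\ge Cw_K$. Inside each $\mathbb B(z_i,\xi/2)$, place $N\asymp(\xi/w_K)^d$ disjoint bumps $\chi_{i,1},\dots,\chi_{i,N}$ of radius $w_K$. With $\chi_{i,0}=0$, define
$$
g_{\mathbf j}=\Delta\sum_{i=1}^K(\psi_{z_i,\xi}-\chi_{i,j_i}).
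$$
These functions are admissible. If $j_i=0$ and all other entries are nonzero, then every good point lies in $\mathbb B(z_i,\xi/4)$.

Let $P$ be the law of the transcript on $\mathcal Jg_{\mathbf j}$ for $\mathbf j$ uniform on $\{1,\dots,N\}^K$. Let $P_i$ be this law with $j_i$ replaced by $0$. Define
$$
T_i=\sum_t\sum_j(\mathcal J\chi_{i,j})(x_t)^2,\qquad E_i=\{T_i\le10T/K,\ x^{(T)}\notin\mathbb B(z_i,\xi/4)\}.
$$
Lemma 1 gives $\sum_iT_i\le T$, so at most $K/10+1$ of the events $E_i$ fail on any transcript. Hence $P(E_i)\ge\frac45$ for some $i$, while $P_i(E_i)\le\frac13$.

Modify the algorithm to abort just before any query that would raise $T_i$ above $10T/K$. Counting an abort as a failure of $E_i$ preserves both probabilities. For the modified algorithm, convexity of KL divergence and the chain rule give
$$
\mathrm{KL}(P_i\|P)\le\frac{\Delta^2}{2\sigma^2N}\,\mathbb E_{P_i}T_i\le\frac{5\Delta^2T}{\sigma^2NK}.
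$$
Pinsker's inequality yields $T\gtrsim NK\sigma^2/\epsilon^2\asymp S\sigma^2/\epsilon^2$. This completes the proof of Theorem 1. ∎

### 4.4 Upper Bound – Auxiliary Results

**Fractional samples.** A *read* at $z$ of duration $t>0$ returns an independent $N(f(z),\sigma^2/t)$ variable, and its *cost* is $t/\sigma^2$. Reads can be simulated exactly. Join the partial sums of the samples at $z$ by independent Brownian bridges, obtaining a Brownian motion with drift $f(z)$ and variance $\sigma^2$ per unit time. Let successive reads use successive increments. Then
$$
\text{samples used}\ \le\ \sigma^2\cdot\text{total cost}+\text{number of distinct locations}.\tag{4}
$$
A procedure has *level* $L\ge1$ if it fails with probability at most $e^{-L}$, conditionally on the past. All cost bounds below are deterministic.

Partition $[0,1]^d$ into cubes of side $1/p$, and call their images under $\varphi$ the *$p$-cells*. All our partitions use half-open boxes, closed at the upper boundary of $D$. The next two lemmas are proved in Appendix A.

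**Lemma 4** *(Approximation).* For each power of two $p$, there are nodes $z_i\in D$ and weight functions $\omega_i$ with $\sum_i\sup_Q|\omega_i|^{2/3}\lesssim1$ for every $p$-cell $Q$. For $f\in\mathcal F_k(B)$, the function $f_p=\sum_if(z_i)\omega_i$ satisfies the following.

- For SE, there are $O(p^d)$ nodes, and $\|f-f_p\|_\infty\le BC^p/\sqrt{p!}$.
- For Matérn, each cell uses $O(1)$ nodes, and $\sum_Q\sup_Q|f-f_p|^2\lesssim\epsilon^2(n/p)^{2\nu}$.

**Lemma 5** *(Estimation).* Let $A\subset D$ meet $N\ge1$ of the $p$-cells. Each of the following can be done at level $L$.

- (a) Estimate $f_p$ within $\eta$ uniformly on $A$, at cost $O(N(L+\log N)/\eta^2)$.
- (b) Find $y\in A$ and a number within $\eta$ of both $f_p(y)$ and $\sup_Af_p$, at cost $O(NL/\eta^2)$. The same holds for the infimum.

By Lemma 4, we can choose a power of two $q\ge n$ with $q\asymp n$ and $\|f-f_q\|_\infty\le\epsilon/4$. Let $h$ be the smallest number of the form $2^{-i}$ with $h\ge\max\{\xi,1/q\}$. Partition $D$ into $K=h^{-d}$ cubes of side $h$, called *blocks*.

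For a block $b$, let $b^+$ be its union with the adjacent blocks, including diagonal neighbors. Let $b^*$ be the concentric cube of side $11h$. Define
$$
v_b(g)=\sup_{b}g^-,\qquad\tau_b(g)=\sup_{b^+}g^-.
$$
A set $Z\subset b^+$ is a *hitting set* for $b$ if it meets $U(x)$ for every $x\in b$. In that case,
$$
v_b(g)\le\sup_Zg\quad\text{for every }g.\tag{5}
$$

**Lemma 6** *(One Block).* Let $p\in[1/h,q]$ be a power of two, and let $M=p^d\mu(b^+)$.

- (a) At cost $O\big(\frac M{\eta^2}\big(L+\frac{\log(2+M)}{ph}\big)\big)$, one can produce a hitting set $Z$ for $b$, a point $x\in b$ and a number $\alpha$. With probability at least $1-e^{-L}$, they satisfy $\alpha\le f_p^-(x)\le v_b(f_p)\le\sup_Zf_p\le\alpha+\eta$.
- (b) Every hitting set for $b$ contains a hitting set that meets $O(q^d\mu(b^+)/(qh))$ of the $q$-cells.

**Lemma 7** *(Small Hitting Sets – Matérn Kernel).* Let $d\ge2$, $\xi\ge1/n$, $n\le q\lesssim^*n$, and $\epsilon/\log^2n\lesssim\eta\le\epsilon$. For $f\in\mathcal F_k(B)$, let $\kappa_b$ be the least number of $q$-cells met by a hitting set for $b$ on which $f\le\tau_b(f)+\eta$. Then $\sum_b\kappa_b=O^*(V)$.

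These are proved in Appendices B and C.

### 4.5 Upper Bound – Algorithm and Analysis

The algorithm finds hitting sets cheaply, using low resolution and low confidence. It then evaluates only those sets accurately. By (5), a poor hitting set can cause a block to be overrated, but never underrated.

Let $\gamma=3^{-d}/20$. Round $r$ begins with $K_r=K2^{1-r}$ candidate blocks, and rounds are run while $10\gamma K_r\ge1$. Let $R$ be the number of rounds, so that $K_r\asymp2^{R+1-r}$. Set
$$
j_r=\min\{r,R+1-r\},\qquad\eta_r=\frac{\epsilon}{200j_r^2},\qquad L_r=L_0+j_r+C.
$$
For SE, take $p=q$. For Matérn, take the smallest power of two that is at least $\max\{1/h,\ Cn(j_r^4/K_r)^{1/(2\nu)}\}$, and let $p$ be the minimum of this number and $q$. Round $r$ consists of four steps.

1. For SE only, set aside the $\lfloor\gamma K_r\rfloor$ candidates with the largest $\mu(b^+)$.
2. For each other candidate, run Lemma 6(a) with accuracy $\eta_r$ and level $(1+L_r/K_r)/\gamma$. Reduce the hitting set by Lemma 6(b), obtaining $Z_b$.
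3. Score these candidates by estimating $\sup_{Z_b}f_q$ with Lemma 5(b), at accuracy $\eta_r$ and level $L_r$. Give candidates that were set aside the score $+\infty$.
4. Retain the $\lfloor10\gamma K_r\rfloor$ highest-scoring candidates and all blocks adjacent to them. Add arbitrary blocks to reach $K_r/2$.

Finally, run Lemma 6(a) on the $O(1)$ remaining blocks with $p=q$, accuracy $\epsilon/4$ and level $L_0+C$. Return the point with the largest $\alpha$.

**Correctness.** Call $b$ *rough* if $|f_p-f_q|>\eta_r$ somewhere on $b^*\cap D$. There are no rough blocks if $p=q$. Otherwise, Lemma 4 and the bounded overlap of the cubes $b^*$ show that there are $O(\epsilon^2(n/p)^{2\nu}/\eta_r^2)\le\gamma K_r$ of them.

At least $\gamma K_r$ calls in step 2 fail with probability at most $2^{K_r}e^{-K_r-L_r}\le e^{-L_r}$. By Markov's inequality, at least $\gamma K_r$ calls in step 3 fail with probability at most $e^{-L_r}/\gamma$. Let $b_0$ be a candidate maximizing $v_b(f_q)$. Its call in step 3 fails with probability at most $e^{-L_r}$. Summed over rounds, these probabilities total at most $\delta/2$. Suppose that none of these events occurs.

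A successful call in step 2 gives, in particular,
$$
\sup_{Z_b}f_p\le\tau_b(f_p)+9\eta_r.\tag{6}
$$
Fewer than $5\gamma K_r\le\lfloor10\gamma K_r\rfloor$ candidates are set aside, are rough, or have a failed call. Every other candidate has score at most $\tau_b(f_q)+12\eta_r$. By (5), the score of $b_0$ is at least $v_{b_0}(f_q)-\eta_r$.

Thus either $b_0$ is retained, or one of the highest-scoring blocks has $\tau_b(f_q)\ge v_{b_0}(f_q)-13\eta_r$. Adjacent blocks are also retained, so the best candidate value falls by at most $13\eta_r$. The final step fails with probability at most $\delta/2$. When it succeeds, the regret is at most
$$\textstyle 13\sum_r\eta_r+\epsilon/4+2\|f-f_q\|_\infty\le\epsilon .$$

**Cost.** Let $M_r$ and $\bar M_r$ be the maxima of $p^d\mu(b^+)$ and $q^d\mu(b^+)$ over the candidates in step 2. The cost of round $r$ is at most a constant times
$$
\frac{j_r^5}{\epsilon^2}\Big[K_rM_r\Big(1+\frac{\log(2+M_r)}{ph}\Big)+M_rL_0+\frac{K_r\bar M_r}{qh}L_0\Big].\tag{7}
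$$
Powers of $j_r$ do not affect the order of a sum that decays geometrically in $r$ or in $R-r$.

*Part 1.* In one coordinate, the $i$-th interval of length $h$ from the nearer endpoint has $\mu$-measure $O(\sqrt{h/i})$. Consequently,
$$\textstyle\sum_b\mu(b^+)^{3/2}\lesssim h^{d/2},\qquad\sum_b\mu(b^+)^3\lesssim h^{3d/2}.$$
Step 1 therefore ensures that
$$
M_r=\bar M_r\lesssim q^d\min\{2^{-r/3}/K_r,\ h^{d/2}K_r^{-1/3}\}.
$$
This also gives $\log(2+M_r)\lesssim r\,qh$. Summing (7) yields
$$O\big(\epsilon^{-2}(q^d+(q^dh^{d/2}+q^{d-1}/h)L_0)\big).$$
The final step obeys the same estimates with $r=R+1$ and $j_r$ replaced by $1$.

*Part 3.* Here $\log(2+M_r)\lesssim ph$, and
$$
M_r\lesssim1+(nh)^d(j_r^4/K_r)^{d/(2\nu)},\qquad K_r\bar M_r\lesssim n^d2^{-r}.
$$
If $2\nu\ne d$, every sum in (7) is geometric in one of the two directions. The total is at most a constant times
$$
\epsilon^{-2}\big[(nh)^dK^{1-d/(2\nu)}+\big((nh)^d+K+n^{d-1}/h\big)L_0\big].\tag{8}
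$$
The first term has order $S$, and $K\lesssim n^{d-1}/h$. If $2\nu=d$, the first term gains a power of $R=O(\log\frac1h)$. The final step costs $O((nh)^dL_0/\epsilon^2)$.

*Part 2.* If $d=1$ or $\xi<1/n$, this follows from part 3. Otherwise, increase $q$ to order $n(\log n)^{2/\nu}$, so that $\|f-f_q\|_\infty\le\eta_r$ in every round. Replace step 2 by the following.

For each candidate, use Lemma 5(a), at the same accuracy and level, to obtain an estimate $\hat f$ of $f_p$ on $b^*\cap D$. Among the hitting sets on which $\hat f\le\tau_b(\hat f)+7\eta_r$, choose $Z_b$ to meet the fewest $q$-cells. Then set aside the $\lfloor2\gamma K_r\rfloor$ candidates whose sets meet the most cells.

A successful call still gives (6), and the number of exceptional candidates remains below $5\gamma K_r$. The correctness proof is therefore unchanged.

If the call succeeds and $b$ is not rough, then $|\hat f-f|\le3\eta_r$ on $b^*\cap D$. Hence $Z_b$ meets at most $\kappa_b$ cells. Outside the failure events above, this applies to all but $\lfloor2\gamma K_r\rfloor$ candidates. By Lemma 7, step 3 then involves $O^*(V)$ cells in total, and we abort if that bound is exceeded. Up to logarithmic factors, this replaces $n^{d-1}/h$ by $V$ in (8).

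Finally, we convert costs to samples using (4). For SE there are $O(n^d)=O(S)$ locations. For Matérn there are $O(1)$ locations per visited cell, and the number of visited cells is bounded by $\epsilon^2$ times the cost bounds above. Since $\epsilon\le\sigma$, Theorem 2 follows. ∎

### 4.6 Comparison of Proof Techniques

- Lemma 2 is the change-of-measure argument of Cai & Scarlett (2021), which builds on Kaufmann et al. (2016). Adding a rival of twice the height, and hiding a pit in a plateau, also come from Cai and Scarlett. Compactly supported bumps were used by Bull (2011), and localized polynomials for the SE kernel by Iwazaki (2026). Our ridge, face, fence and search constructions supply the additional dependence on $\xi$.
- Separating search from verification is familiar in structured bandits (Karnin, 2016). Refuting an action by one bad reply is central to maximin action identification (Garivier et al., 2016). Our elimination steps adapt median elimination (Even-Dar et al., 2006).
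- The exponent $(d-1)/2$ in Lemma 7 parallels the approximation of convex bodies by polytopes (Dudley, 1974). Its proof also uses the adaptive partitions of Birman & Solomjak (1967), and counts near-critical points in the spirit of Yomdin (1983).

## 5 Conclusion

We have characterized the sample complexity of GP bandit optimization at every perturbation radius up to $\frac12$. The standard and fixed-radius problems are its two hardest cases. Between them, verification becomes cheaper for both kernels, and search becomes cheaper for Matérn kernels as well.

We have not determined the logarithmic factors for Matérn kernels at all intermediate radii or when $2\nu=d$. We also leave open whether these bounds can be attained with efficient computation.

## Appendix A. Proofs of Lemmas 1, 4 and 5

**Proof of Lemma 1.** For Matérn, take $\mathcal J$ to be the identity. For SE, let $p=\lfloor cn\rfloor$. The Jackson density on $[-1,1]$, proportional to $(\sin(p\pi\theta/2)/\sin(\pi\theta/2))^4$, is even and has second moment $O(p^{-2})$. Convolve $g\circ\varphi$ with this density in each coordinate.

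The result is a trigonometric polynomial that is even in each coordinate. It therefore equals $P_g\circ\varphi$ for an algebraic polynomial $P_g$ of degree at most $2p$ in each variable. For admissible $g$ and small $c_0$, Taylor's theorem gives $\|P_g-g\|_\infty\le\epsilon/4$. With $a=\|x\|^2/2l^2$, define
$$
\mathcal Jg(x)=P_g(x)\,e^{-a}\sum_{i<p}\frac{a^i}{i!}.
$$
The multiplier of $P_g$ lies in $[1-C^p/p!,\,1]$. Since $\|P_g\|_\infty\le\epsilon n^2$, this proves the approximation claim. Jensen's inequality gives $(\mathcal J\phi)^2\le P_{\phi^2}$, and summing proves part 2.

The power series of the kernel shows that $x^\alpha e^{-a}$ has RKHS norm at most $l^{|\alpha|}\sqrt{\alpha!}$. The polynomial $e^a\mathcal Jg$ has coordinate degrees at most $4p$ and is $O(\epsilon n^2)$ on $D$. Expanding in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^p\epsilon n^2$. For small $c$, it follows that
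$$\|\mathcal Jg\|_k\le e^{Cp\log p}\epsilon n^2\le n^2\sqrt{\epsilon B}\le B.\qquad∎$$

**Proof of Lemma 4.** For Matérn, we use the Bramble–Hilbert lemma, including its fractional version (Dupont & Scott, 1980), together with Sobolev embedding. They state that, for $t>d/2$, a function on a cube $Q$ of side $u$ is uniformly within
$$
Cu^{t-d/2}|f|_{H^t(Q)}\tag{9}
$$
of a polynomial of degree less than $t$. Here $|\cdot|_{H^t}$ is the Sobolev–Slobodeckij seminorm, whose square is superadditive over disjoint cubes. On each cell, let $f_p$ be the tensor Lagrange interpolant of coordinate degree $\lceil s\rceil$. Squaring and summing (9) with $t=s$ proves the claim.

For SE, the reproducing property bounds each directional derivative of order $i$ by $B\sqrt{(2i-1)!!}/l^i$. Thus the Taylor polynomial of degree $p-1$ approximates $f$ on $D$ within $BC^p/\sqrt{p!}$.

Let $\mathcal K$ be the de la Vallée-Poussin kernel, whose Fourier coefficients equal one up to frequency $p$ and decrease linearly to zero at $2p$. In one coordinate, use the nodes $\varphi(\theta_j)$ with $\theta_j=j/(2p)$, $0\le j<4p$, and the weights $\mathcal K(\pi(\theta-\theta_j))/(4p)$. These reproduce polynomials of degree at most $p$. The weights are $O((1+p\,\mathrm{dist}(\theta,\theta_j))^{-2})$, with distance taken modulo $2$. Since $\sum_jj^{-4/3}<\infty$, tensor products give the weight bound. The operator is therefore bounded in the uniform norm, and the error bound follows. ∎

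**Proof of Lemma 5.** For one cell $Q$, put $a_i=\sup_Q|\omega_i|^{2/3}$ and read $z_i$ for duration $\sigma^2ta_i$. The cost is $O(t)$. The uniform error on $Q$ is at most $t^{-1/2}\sum_ia_i|G_i|$, where the $G_i$ are independent standard Gaussians. By Gaussian concentration, $t=CL/\eta^2$ gives accuracy $\eta$ at level $L$. A union bound proves (a).

For (b), run median elimination on the cell values $\sup_{A\cap Q}f_p$. In round $i$, estimate each remaining value with accuracy $\eta_i=c\eta(7/8)^i$ and level $L+i+C$, and keep the better half, rounded up. By Markov's inequality, except with probability $3e^{-L-i-C}$, the estimate of the best cell and more than half of all the estimates are accurate. The best remaining value then falls by at most $2\eta_i$. Estimate $f_p$ once more on the last cell, and return a near-maximizer in $A$ with its estimated value. The costs sum to $O(NL/\eta^2)$. ∎

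## Appendix B. Proof of Lemma 6

### B.1 Counting Frontier Boxes

Cut each side of $b^+$ into $N$ intervals of equal $\mu$-measure, forming $N^d$ boxes. Given $F\subset b$, call a box a *frontier box* if it meets $U(x)$ for some $x\in F$, but is contained in $U(x)$ for no $x\in F$.

**Claim.** If $h/2<\xi\le h$, then there are $O(N^{d-1})$ frontier boxes.

*Proof.* The function $\varphi'$ is nonnegative and concave on $[0,1]$. On any interval, parametrized by $t\in[0,1]$, it is therefore at least $\min\{t,1-t\}$ times its maximum there. The sides of $b^+$ have lengths in $[h,3h]$, so any $i$ consecutive intervals have total length between $h(i/N)^2/4$ and $6hi/N$.

We may assume that $N$ is large enough for all boxes to have diameter at most $\xi/2$. Given a frontier box $Q$, choose $x\in F$ and $y\in Q\cap U(x)$. Then $\|y-x\|>\xi/2$, so $|y_i-x_i|\ge h/(4\sqrt d)$ for some $i$.

Let $A=96d$. Define an integer vector $v$ with $|v_i|=A$ and all other entries of absolute value one. Choose each sign to point from $y$ towards $x$, breaking ties arbitrarily. Let $1\le t\le N/(48A\sqrt d)$ be an integer. Suppose that shifting the index of $Q$ by $tv$ gives a box of the grid, and let $z$ lie in that box.

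For $j\ne i$, we have $(z_j-x_j)^2\le(y_j-x_j)^2+(12ht/N)^2$. In coordinate $i$, the displacement towards $x_i$ is at least $hA^2t^2/(16N^2)$ and at most $|y_i-x_i|$. Hence
$$
\|z-x\|^2\le\|y-x\|^2+\frac{h^2t^2}{N^2}\Big(144(d-1)-\frac{A^2}{64\sqrt d}\Big)\le\xi^2 .
$$
The shifted box is thus not a frontier box. So frontier boxes with the same $v$ are $\Omega(N)$ steps apart along every lattice line of direction $v$. Their indices, shifted by $tv$ for $0\le t\le cN$, are distinct points in a lattice cube of side $O(N)$. There are $O(1)$ choices of $v$, and the claim follows. ∎

### B.2 A Refinement Procedure

Use the grids above with $N=2^j$ for $j=0,\dots,J$, where $2^J=ph$. If $J\ge1$, then $h>1/q$ and hence $h/2<\xi\le h$. A box at stage $j$ meets $O(M2^{-jd})$ of the $p$-cells, since its sides have $\mu$-measure $\Omega(1/p)$.

Initially, the box $b^+$ is active. At each stage, some active boxes are *marked*, and a *witness* point is chosen in each marked box. Let $F$ be the set of $x\in b$ for which $U(x)$ contains none of the witnesses chosen so far. A marked box is *kept* if it meets $U(x)$ for some $x\in F$. The children of the kept boxes are active at the next stage.

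A kept box contains a witness, so it is a frontier box. Thus $O(2^{j(d-1)})$ boxes are active at stage $j$, however the marks are chosen. Following the boxes that contain a point $y$ also gives this property:

(∗) If $x\in b$, the set $U(x)$ contains no witness, and $y\in U(x)$, then $y$ lies in an active unmarked box or in a box kept at stage $J$.

### B.3 Proof of Part (a)

We first test a threshold $\tau$. On each active box at stage $j$, estimate the infimum of $f_p$ by Lemma 5(b), with accuracy $\eta$ and level $L+dj+C$. Mark the box if the estimate is at most $\tau$, and use the returned point as its witness.

On the boxes kept at stage $J$, obtain a uniform estimate $\hat f$ from Lemma 5(a), with accuracy $\eta$ and level $L+1$. Let $Z$ consist of all witnesses and all points of these boxes where $\hat f\le\tau$. The failure probability is at most $e^{-L}$, and the cost is at most a constant times
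$$
\frac M{\eta^2}\Big(\sum_j2^{-j}(L+j)+\frac{L+\log(2+M)}{ph}\Big).
$$

Suppose that all estimates succeed. Then $\sup_Zf_p\le\tau+\eta$. If $Z$ is a hitting set, return it. Otherwise, return $x\in b$ with $U(x)\cap Z=\emptyset$. By (∗), this point has $f_p^-(x)\ge\tau-\eta$.

Now maintain a point $x$, a hitting set $Z$, and bounds $\alpha\le f_p^-(x)$ and $\sup_Zf_p\le\beta$. Start with any $x\in b$, $Z=b^+$ and $-\alpha=\beta=CB$. A test at the midpoint, with accuracy $(\beta-\alpha)/4$, multiplies the gap by $3/4$. Stop when the gap is at most the desired accuracy. Give the $i$-th test from the end level $L+i$. The costs and failure probabilities then sum geometrically. The set $Z$ is a hitting set throughout, even if estimates fail. ∎

### B.4 Proof of Part (b)

Run the refinement with $p=q$. Mark a box exactly when it meets the given hitting set $Z$, and choose its witness in $Z$. By (∗), the witnesses and the points of $Z$ in the last kept boxes form a hitting set. Those boxes meet $O(M/(qh))$ cells.

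For $d\ge2$, there are $O((qh)^{d-1})=O(M/(qh))$ witnesses. For $d=1$ and $J\ge1$, each witness serves an initial or a final segment of $b$, so two witnesses suffice. For $J=0$, there is only one. ∎

## Appendix C. Proof of Lemma 7

Rescale so that $B=1$ and $\epsilon=n^{-\nu}$. We have $h/2<\xi\le h$. Write $v_b=v_b(f)$ and $\tau_b=\tau_b(f)$.

### C.1 Selecting Points

Fix $b$. For $x\in b$, let $z(x)$ be a nearest point of $Z_0=\{y\in D:f(y)\le v_b\}$, so that $\|x-z(x)\|\le\xi$. The *class* of $z\in Z_0$ is the largest $\rho\in\{\xi,\xi/2,\xi/4,\dots\}$ such that $f\le\tau_b+\eta$ on $\mathbb B(z,2\rho)\cap D$. By Hölder continuity, there are $O(\log n)$ classes. If $\rho<\xi$, then $f$ varies by more than $\eta$ on $\mathbb B(z,4\rho)\cap D$.

For each class $\rho$, choose $x_1,x_2,\ldots\in b$ for as long as possible, subject to $z_i=z(x_i)$ having class $\rho$ and
$$
\|x_i-z_i\|\ge\xi/2,\qquad\|x_i-z_j\|>\xi+\rho\quad(j<i).
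$$
The *selected points* $z_i$ are $\rho$-separated, so this process ends.

Take a $\rho$-net of size $O(1)$ in each $\mathbb B(z_i,2\rho)\cap D$. This net meets $U(x)$ whenever $x\in D$ and $\|x-z_i\|\le\xi+\rho$, as is seen by moving from $z_i$ towards $x$. Add a $\xi/2$-net of $Z_0\cap b^+$, and discard all points outside $b^+$. The result is a hitting set on which $f\le\tau_b+\eta$. Thus $\kappa_b$ is at most a constant times one plus the number of selected points.

We claim that, for $\rho\le u\le\xi$,
$$
\text{a ball of radius }O(u)\text{ contains }O((u/\rho)^m)\text{ selected points of class }\rho.\tag{10}
$$
Let $x_i'$ be the point of the segment $[z_i,x_i]$ at distance $u/2$ from $z_i$. For $j<i$, the selection rule gives $\|x_i'-z_j\|\ge u/2+\rho$, and the nearest-point property gives $\|x_j'-z_i\|\ge u/2$. By the triangle inequality, the ellipsoids
$$
\{y:\|y-z_i\|+\|y-x_i'\|<(u+\rho)/2\}
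$$
are disjoint. Each has diameter at most $u$ and volume $\Omega(u(u\rho)^m)$. Comparing volumes proves (10). In particular, a block has $O((h/\rho)^m)$ selected points of class $\rho$.

### C.2 Separating Scales

Extend $f$ to $\mathbb R^d$ with $\|f\|_{H^s}\lesssim1$. Take a Littlewood–Paley decomposition $f=\sum_uf_u$ over $u=1,\frac12,\frac14,\dots$, where $f_u$ has frequencies $O(1/u)$ and $\|f_u\|_2\lesssim u^s$.

For a grid cube $P$ of side $u$, let $P^*$ be the concentric cube of side $11u$. If $g$ has frequencies $O(1/u)$, then Sobolev embedding on each $P^*$ and Plancherel's theorem give
$$\textstyle\sum_P\sup_{P^*}|\nabla^ig|^2\lesssim u^{-d-2i}\|g\|_2^2 .\tag{11}$$
Hence the numbers $a_P=\max_{i\le2}u^i\sup_{P^*}|\nabla^if_u|$ satisfy
$$
\textstyle\sum_{P\text{ of side }u}a_P^2\lesssim u^{2\nu}.\tag{12}
$$

Let $F=\sum_{u\ge h}f_u$, so that $\|F\|_{H^t}\lesssim h^{s-t}$ for each fixed $t\ge s$. Fix an integer $i_0>\max\{s,3\}$. With suprema over $b^*$, define
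$$
A_b=h\sup|\nabla F|,\qquad\Gamma_b=h^2\sup|\nabla^2F|,\qquad e_b=\sup|f-F|+h^{i_0}\sup|\nabla^{i_0}F|.
$$
If $\nu>1$, also add $h\sup|\nabla(f-F)|$ to $e_b$. Summing (12) over $u<h$ by the triangle inequality in $\ell^2$, and applying (11) to $\nabla^{i_0}F$, gives
$$
\textstyle\sum_be_b^2\lesssim h^{2\nu}.\tag{13}
$$

Call $b$ *interior* if it does not touch $\partial D$. Call an interior block *sloped* if $A_b>C_0(\Gamma_b+e_b)$, for a large constant $C_0$. For a sloped block, $f$ is within $h\|g\|/16$ on $b^*$ of an affine function with gradient $g\neq0$. Moving any $x\in b$ a distance $h/2$ in direction $g$ shows that $\tau_b\ge v_b+3h\|g\|/8$. Every selected point therefore has class at least $\xi/8$, and $\kappa_b=O(1)$.

Contributions of $O(1)$ per block sum to $O(\xi^{-d})=O(V)$. We omit them below, and consider only blocks that are not sloped.

### C.3 The Case $\nu>1$

Put $G_b=A_b+e_b$. Then $G_b\lesssim h$, and $f$ is $(G_b/h)$-Lipschitz on $b^*$. Every class $\rho<\xi$ that occurs satisfies $\rho\gtrsim\eta h/G_b$. By (10) and Lemma 6(b),
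$$
\kappa_b\lesssim^*1+\min\{(nh)^2,n^\nu G_b\}^m.\tag{14}
$$
Any $O(h^{1-d})$ blocks, including the boundary blocks, thus contribute $O^*(V_{\rm face})$. The blocks with $G_b\le h^s$ contribute $O^*(V_{\rm ridge})$, by taking $u=h$ in its definition.

Let $t=s-2$ if $s>5/2$, and $t=1$ otherwise. Then $t>1/2$ and $t\ge s-2$. We claim that, for $A\ge h^s$, the number of interior blocks that are not sloped and have $G_b\in[A,2A]$ is
$$
O\big(h^{1-d}+h^{-d}(h^s/A)^{1/t}\big).\tag{15}
$$

By (13), only $O(h^{-d}(h^s/A)^2)$ blocks have $e_b\ge cA$, which is within this bound. For small $c$, each remaining block has $\Gamma_b\gtrsim A$. Interpolation between derivatives of orders $1$ and $i_0$ gives $h^3|\nabla^3F|\lesssim A$ on $b^*$. Hence, for $\lambda=c'A/h^2$ and some $i,j$, a constant fraction of $b^*$ lies in
$$
E_{ij}=\{x\in[-3,4]^d:\ |\partial_iF|\le C\lambda h,\ |\partial_j\partial_iF|\ge\lambda\}.
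$$

Consider a segment crossing $[-3,4]^d$ in direction $e_j$, and let $\beta$ be the $H^t$ seminorm of $\partial_j\partial_iF$ on it. For any integer $N\ge1$, cut the segment into $O(N)$ intervals, each of length at most $7/N$ and with squared seminorm at most $\beta^2/N$. By (9) in one dimension, $\partial_j\partial_iF$ is within $C\beta N^{-t}$ of a polynomial of bounded degree on each interval. Choose $N\asymp1+(\beta/\lambda)^{1/t}$ to make this error at most $\lambda/4$.

The set where these polynomials have absolute value at least $3\lambda/4$ consists of $O(N)$ intervals and covers the intersection of $E_{ij}$ with the segment. On each such interval, $\partial_iF$ is monotone with slope at least $\lambda/2$ in absolute value. The segment therefore meets $E_{ij}$ in length $O(Nh)$.

By Plancherel's theorem, the integral of $\beta^2$ over these segments is $O(\|F\|_{H^{t+2}}^2)=O(h^{2(s-2-t)})$. Since $1/t\le2$, Jensen's inequality gives
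$$\mathrm{vol}(E_{ij})\lesssim h+(h^{s-2}/\lambda)^{1/t}.$$
The cubes $b^*$ have bounded overlap, so (15) follows.

There are $O(\log n)$ dyadic values of $A$ between $h^s$ and $Ch$. For each, the first term of (15) contributes $O^*(V_{\rm face})$. By (14), the second contributes, up to logarithmic factors,
$$
h^{-d}(h^s/A)^{1/t}\min\{(nh)^2,n^\nu A\}^m.\tag{16}
$$

If $s>5/2$, write $A=h^2u^{s-2}$ with $u\ge h$. For $u\le1$, expression (16) equals $u^{-1}\min\{n^2,n^\nu u^{s-2}\}^m\le V_{\rm ridge}$. For $u>1$, the first term of (15) dominates the second.

If $s\le5/2$, then $d=2$, $m=1/2$ and $t=1$. In this case (16) decreases in $A$, and at $A=h^s$ it is at most $V_{\rm ridge}$.

### C.4 The Case $\nu\le1$

Since $nh\ge1$, we have
$$
V_{\rm face}\asymp n^{\nu m}h^{-m},\qquad V_{\rm ridge}\ge n^{\nu m}h^{sm-d}.\tag{17}
$$
For a selected point $z$ of class $\rho<\xi$, either $F$ or $f-F$ varies by at least $\eta/2$ on $\mathbb B(z,4\rho)$. We count the two types separately.

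**Variation of $F$.** Here $\rho\gtrsim\eta h/A_b$, so (10) gives $O((A_b/\eta)^m)$ such points in block $b$. The interior blocks under consideration have $A_b\lesssim\Gamma_b+e_b$. By (17), it suffices to show that
$$
\sum_{b\text{ boundary}}A_b^m+\sum_b(\Gamma_b^m+e_b^m)\lesssim^*h^{-m}+h^{sm-d}.\tag{18}
$$

We have $A_b\le\sum_Pa_Ph/u$ and $\Gamma_b\le\sum_Pa_P(h/u)^2$, where $P$ ranges over the $O(\log n)$ grid cubes of side $u\in[h,1]$ containing $b$. Let $\zeta=\max\{0,1-m/2\}$. By (12) and Hölder's inequality, the sum of $a_P^m$ over any $N$ cubes of side $u$ is $O(u^{\nu m}N^\zeta)$. The contributions of scale $u$ to the sums of $A_b^m$ and $\Gamma_b^m$ in (18) are therefore at most, up to logarithmic factors,
$$
(u/h)^mu^{\nu m-(d-1)\zeta}\qquad\text{and}\qquad(u/h)\,u^{\nu m-d\zeta}.
$$

Both are powers of $u$, so it is enough to check the endpoints. At $u=h$, both are at most $h^{\nu m-d\zeta}\le1+h^{sm-d}$. By (13), this also bounds $\sum_be_b^m$ up to a constant. At $u=1$, they equal $h^{-m}$ and $h^{-1}$. Finally, $h^{-1}\le h^{-m}$ for $d\ge3$, and $h^{-1}\le h^{sm-d}$ for $d=2$. This proves (18).

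**Variation of $f-F$.** The scales $u<n^{-2}$ have total uniform norm $O(n^{-2\nu})\le\eta/8$. Thus, for one of $O(\log n)$ scales $u<h$, the function $f_u$ varies by $\Omega(\eta/\log n)$ on $\mathbb B(z,4\rho)$. Some cube $P$ of side $u$ meeting this ball then satisfies
$$\epsilon\max\{1,u/\rho\}\lesssim^*a_P .$$

By (12), there are $O^*((nu)^{2\nu}\max\{1,u/\rho\}^{-2})$ such cubes. Each is relevant to $O(1)$ blocks, and by (10) it accounts for $O(\max\{1,u/\rho\}^m)$ selected points of class $\rho$. For a fixed pair $(\rho,u)$, the number of these points over all blocks is therefore
$$
O^*\Big(\min\big\{K(h/\rho)^m,\ (nu)^{2\nu}\max\{1,u/\rho\}^{m-2}\big\}\Big).\tag{19}
$$

Suppose that $m\ge2$. The existence of such a cube forces $\max\{1,u/\rho\}\lesssim^*(nu)^\nu$. The count is thus $O^*((nu)^{\nu m})=O^*((nh)^d)$.

Suppose that $m<2$. The second entry of the minimum in (19) is largest at $u=\rho$ or $u=h$. Write $X=(nh)^{2\nu}$ and $y=h/\rho$. Weighted geometric means bound the two cases by
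$$
\min\{Ky^m,Xy^{-2\nu}\}\le K^{\frac{2\nu}{2\nu+m}}X^{\frac m{2\nu+m}}\asymp V_{\rm fence}
$$
and
$$
\min\{Ky^m,Xy^{m-2}\}\le K^{1-m/2}X^{m/2}=n^{\nu m}h^{sm-d}\le V_{\rm ridge}.
$$
Summing over the $O(\log^2n)$ pairs $(\rho,u)$ completes the proof. ∎
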